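# How Far Can a Budget Constraint Bend Prediction Market Prices?

Claude

*Autonomous unpublished manuscript*

An agent with a limited budget need not move market prices straight towards his belief. We ask how large the departure must be, and which market maker makes it smallest. Suppose the market and the agent agree that one nonnegative contract is worth no more than another. The *distortion* of a market maker is the largest factor by which the agent's optimal trade can reverse such a comparison. We consider expressive, arbitrage-free market makers with a differentiable convex cost, finitely many outcomes, and a payoff polytope of dimension at least two. In this class the distortion is always at least 2. It equals 2 exactly for the logarithmic market scoring rule (LMSR) on a simplex. It is finite exactly when the polytope is a simplex and all odds stay within a constant factor of those of an LMSR.

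For a simplex with $n\ge3$ outcomes we prove two further results in this class. The least possible distortion of $T$ successive agents is $\min\{T+1,n-1\}$. Measured additively, LMSR lets one agent push a contract with payoffs in $[0,1]$ at most $3-2\sqrt2$ above both its opening price and his valuation. This is optimal as $n\to\infty$, while for $n=3$ the optimum is exactly $1/6$.

## 1. INTRODUCTION

A prediction market is useful because its prices are supposed to reflect what its traders believe. Consider an election with three candidates, priced by LMSR at roughly $(0,\frac12,\frac12)$. An agent arrives who believes roughly $(\frac12,\frac12,0)$. He and the market agree that the second candidate is an even bet. With a suitable limited budget, however, his best trade is to buy only the first candidate, and the prices end near $(\frac13,\frac13,\frac13)$. The market now quotes two to one against the second candidate, an opinion that nobody held.

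[Fortnow and Sami 2012] showed that, with three or more outcomes, no smooth scoring rule always makes a budget constrained agent move straight towards his belief. [Devanur et al. n.d.; 2015] explained this geometrically and characterized the optimal trade. These results are qualitative. They leave open whether a good market maker could make the deviation negligible, and they do not rank market makers by it.

In this paper we determine the unavoidable deviation. Throughout, the market has finitely many outcomes and dimension at least two. The market maker has a differentiable convex cost and is expressive and arbitrage-free (Assumption 1). We call the market *complete* if its payoff polytope is a simplex. All bounds concern the worst case over opening states, beliefs and budgets. Our results are as follows.

— In a complete market the distortion is at least 2, and LMSR is the only market maker attaining 2. The election example is therefore the worst case for the best market maker. More generally, distortion $\kappa$ forces all odds to be within a factor $(\kappa-1)^8$ of those of an LMSR (Theorem 3.1).

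— In an incomplete market every market maker has infinite distortion (Theorem 4.1). This already applies to two logically independent yes/no questions with one security each.

— In a complete market with $n$ outcomes, the least distortion of $T$ successive agents is $\min\{T+1,n-1\}$, and LMSR attains it (Theorem 5.1). With $10^4$ outcomes, under any market maker with positive prices, agents who all value an event below one cent can take its price from below one cent to 99 cents (Theorem 5.2).

— In a complete market, the additive overshoot of one agent is at least $1/6$, and at least $3-2\sqrt2-\frac1{2(n-1)^2}$. For LMSR it is exactly $3-2\sqrt2\approx0.1716$. For $n=3$ a shifted logarithmic rule attains $1/6$ (Theorem 6.1).

The lower bounds come from running the market backwards. We fix the final state, undo a very large trade, and only then choose the agent who would have made it.

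**Other related work**

The class of market makers we use is that of [Abernethy et al. 2011]. [Hanson 2007] characterized LMSR by the requirement that bets preserve certain conditional probabilities. The equality case of Theorem 3.1 passes through a related property, which we derive from optimality instead of assuming. The approximate case is a stability argument in the spirit of [Hyers 1941]. The form of the optimal LMSR trade, Eq. (3), resembles the betting solution of [Kelly 1956].

[Eisenberg and Gale 1959] and [Manski 2006] study equilibrium prices under budgets, whereas we study sequential trades with a market maker. [Devanur et al. 2015] show that independent questions priced by separate LMSRs are *budget additive*, as is a single LMSR. Distortion separates these two designs.

## 2. PRELIMINARIES

Let $\Omega$ be a finite set of outcomes and let $\phi:\Omega\to\mathbb R^m$ give the payoffs of the securities. The *payoff polytope* is $\mathcal M=\operatorname{conv}\phi(\Omega)$, and $\operatorname{ri}\mathcal M$ is its relative interior. We assume that $d=\dim\mathcal M\ge2$.

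A market maker is a differentiable convex function $C:\mathbb R^m\to\mathbb R$, with prices $p(q)=\nabla C(q)$ at state $q$. The map $p$ is continuous and *monotone*: $(q-\tilde q)\cdot(p(q)-p(\tilde q))\ge0$.

ASSUMPTION 1 (EXPRESSIVE AND ARBITRAGE-FREE). $\operatorname{ri}\mathcal M\subseteq\operatorname{im}p\subseteq\mathcal M$.

This assumption is in force throughout. It holds for $C(q)=\max_{x\in\mathcal M}[q\cdot x-R(x)]$ whenever $R$ is continuous and strictly convex on $\mathcal M$. It excludes the cost $\frac12\|q\|^2$, whose prices leave $\mathcal M$, but covers its arbitrage-free version with $R(x)=\frac12\|x\|^2$.

Write $U(q,x;q_0)=(q-q_0)\cdot x-C(q)+C(q_0)$. At an opening state $q_0$, an agent with belief $\mu\in\operatorname{ri}\mathcal M$ and budget $B>0$ solves

$$\max_q\ U(q,\mu;q_0)\quad\text{s.t.}\quad U(q,\phi(\omega);q_0)\ge-B\ \text{ for all }\omega\in\Omega. \tag{1}$$

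A *contract* is a nonnegative affine function $f$ on $\mathcal M$, that is, a bundle of securities and cash that never pays a negative amount. Its price is $f(p(q))$, and the agent values it at $f(\mu)$.

*Definition 2.1.* The *distortion* $\kappa(C)$ is the supremum of $f(p(q))/g(p(q))$ over all $q_0,\mu,B$, all solutions $q$ of Eq. (1), and all contracts $f$ and $g\ne0$ with

$$f(p(q_0))\le g(p(q_0))\quad\text{and}\quad f(\mu)\le g(\mu).$$

Taking $f=g$ shows that $\kappa\ge1$. A market maker whose prices always moved along the segment from $p(q_0)$ to $\mu$ would have $\kappa=1$.

### 2.1. Optimality conditions

The following lemma is due to [Devanur et al. n.d.; 2015]. We include its short proof.

LEMMA 2.2 (KKT LEMMA). *Let $X$ be the face of $\mathcal M$ on which $x\mapsto(q-q_0)\cdot x$ is minimized, and let $\mu\in\operatorname{ri}\mathcal M$. If $q$ solves Eq. (1), then*

$$p(q)=s\mu+(1-s)x\quad\text{for some }s\in(0,1]\text{ and }x\in X.$$

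*Conversely, if this holds and $X\neq\mathcal M$, then $q$ solves Eq. (1) for some $B>0$.*

PROOF. The state $q_0$ is strictly feasible. So a solution has multipliers $\lambda_\omega\ge0$, supported on tight constraints, with $\mu-p(q)+\sum_\omega\lambda_\omega(\phi(\omega)-p(q))=0$. Tight outcomes have payoffs in $X$, which gives the first claim.

For the converse, put $B=-U(q,x;q_0)$, so that $q$ is feasible. Then $B$ is the average of $(q-q_0)\cdot(p(\bar q)-x)$ over $\bar q\in[q_0,q]$. This quantity is nonnegative, and positive near $q$, so $B>0$. The state $q$ maximizes

$$U(\cdot,p(q);q_0)=sU(\cdot,\mu;q_0)+(1-s)U(\cdot,x;q_0),$$

and it minimizes the second term among feasible states. Hence it maximizes the first among them. □

In particular $p(q)\in\operatorname{ri}\mathcal M$, so the ratio in Definition 2.1 is well defined.

*Example 2.3.* Let $\mathcal M=[0,1]^2$ and $C(q)=\ln(1+e^{q_1})+\ln(1+e^{q_2})$. For $\epsilon<\frac14$, take the opening price $(\epsilon,\frac12)$ and the belief $(\epsilon^2,\frac\epsilon2)$. The ray from the belief through $(\epsilon,2\epsilon)$ meets the edge $x_2=1$. So, for some budget, it is optimal to sell the second security down to $2\epsilon$. The contracts $f=x_1$ and $g=2\epsilon x_2$ give $\kappa\ge1/(4\epsilon)$.

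### 2.2. Shadows

For each nonempty proper face $Y$, fix a vector $\delta_Y$ such that $\delta_Y\cdot x$ is minimized over $\mathcal M$ exactly on $Y$. A *shadow of $q$ on $Y$* is a limit point of $p(q-t\delta_Y)$ as $t\to\infty$.

LEMMA 2.4 (SHADOW LEMMA).

(a) *Shadows on $Y$ exist and lie in $Y$.*

(b) *Any two states $q,\tilde q$ have shadows $y,\tilde y$ on $Y$ with $(q-\tilde q)\cdot(y-\tilde y)\ge0$.*

(c) *Let $y$ be a shadow of $q$ on $Y$, and let $\nu=p(q)\in\operatorname{ri}\mathcal M$. Suppose $\nu=s\mu+(1-s)x$ with $\mu\in\mathcal M$, $x\in Y$ and $s\in(0,1]$. Then there are optimal trades ending at $q$ whose opening prices tend to $y$ and whose beliefs tend to $\mu$. If $\kappa<\infty$, then all contracts $f,g$ with $g(y),g(\mu)>0$ satisfy*

$$\frac{f(\nu)}{g(\nu)}\le\kappa\max\left\{\frac{f(y)}{g(y)},\frac{f(\mu)}{g(\mu)}\right\}. \tag{2}$$

PROOF. Shadows exist by compactness. For $z=p(q_z)\in\operatorname{ri}\mathcal M$, monotonicity gives $(q-t\delta_Y-q_z)\cdot(p(q-t\delta_Y)-z)\ge0$. Dividing by $t$ and passing to the limit gives $\delta_Y\cdot y\le\delta_Y\cdot z$, which proves (a).

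For (b), apply monotonicity to $q-t\delta_Y$ and $\tilde q-t\delta_Y$ along a sequence on which both prices converge.

For (c), the belief $(1-\epsilon)\mu+\epsilon\nu$ lies in $\operatorname{ri}\mathcal M$. By the KKT lemma, the trade from $q-t\delta_Y$ to $q$ is optimal for this belief and some budget. If $r$ exceeds the maximum in Eq. (2), then $f<rg$ near $y$ and near $\mu$. Hence $f(\nu)\le\kappa rg(\nu)$. □

## 3. COMPLETE MARKETS

Let $\mathcal M$ be a simplex with $n\ge3$ vertices. By Assumption 1, a trade with constant payoff costs that constant and leaves prices unchanged. We may therefore take $\mathcal M$ to be the probability simplex in $\mathbb R^n$, with states in $\mathbb R^n$. Contracts are then linear forms with nonnegative coefficients. An *LMSR* is a cost $b\ln\sum_j\pi_je^{q_j/b}$ with $b>0$ and all $\pi_j>0$.

### 3.1. Main result

Write $\ell_{jk}(q)=\ln(p_j(q)/p_k(q))$. The *oscillation* of a function is its supremum minus its infimum. For $b>0$, define $\Lambda_b\in[1,\infty]$ by

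$$\ln\Lambda_b=\max_{j\ne k}\ \operatorname*{osc}_q\left[\ell_{jk}(q)-\frac{q_j-q_k}{b}\right],$$

with $\Lambda_b=\infty$ if some price can be zero. Thus $\Lambda_b=1$ exactly when $C$ is an LMSR with parameter $b$. In general, the odds $p_j/p_k$ are within a factor $\Lambda_b$ of those of such an LMSR at every state.

THEOREM 3.1. *In a complete market, $2\le\kappa\le1+\Lambda_b$ for every $b>0$. If $\kappa<\infty$, then $\Lambda_b\le(\kappa-1)^8$ for some $b>0$. In particular, $\kappa=2$ if and only if $C$ is an LMSR.*

PROOF. We begin with the upper bound, assuming $\Lambda_b<\infty$. Consider an optimal trade $\delta$ from prices $\nu^0$ to prices $\nu$, with $s$ as in the KKT lemma. Put $\alpha=\min_k\nu_k/\nu^0_k$. Then $\alpha\nu^0\le\nu$ and $s\mu\le\nu$ coordinatewise.

If $\delta_j$ is not minimal, then $\nu_j=s\mu_j$. If $\delta_j$ is minimal, then for every $k$,

$$\frac{\nu_j/\nu^0_j}{\nu_k/\nu^0_k}\le\Lambda_be^{(\delta_j-\delta_k)/b}\le\Lambda_b,$$

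so $\nu_j\le\Lambda_b\alpha\nu_j^0$. For $f,g$ as in Definition 2.1, it follows that

$$f(\nu)\le\Lambda_b\alpha f(\nu^0)+sf(\mu)\le\Lambda_b\alpha g(\nu^0)+sg(\mu)\le(\Lambda_b+1)g(\nu).$$

For LMSR the same inequalities show that

$$\nu=\max\{\alpha\nu^0,s\mu\}\quad\text{coordinatewise}. \tag{3}$$

Now assume $\kappa<\infty$, and let $O$ be the open set of states with positive prices. We use the Odds Lemma, proved in Section 3.2. It states that $\kappa\ge2$, and that for every $\eta>2\ln(\kappa-1)$ and $q,\tilde q\in O$,

$$\ell_{jk}(q)\ge\ell_{jk}(\tilde q)+\eta\quad\Longrightarrow\quad q_j-q_k\ge\tilde q_j-\tilde q_k. \tag{4}$$

Define $\Phi_{jk}(\sigma)=\sup\{q_j-q_k:q\in O,\ \ell_{jk}(q)\le\sigma\}$. This function is nondecreasing. By expressiveness and Eq. (4) it is finite, and

$$\Phi_{jk}(\ell_{jk}(q)-\eta)\le q_j-q_k\le\Phi_{jk}(\ell_{jk}(q))\quad\text{for }q\in O. \tag{5}$$

Fix distinct $i,j,k$ and real $\sigma,\tau,L$. Choose $\tilde q,q\in O$ at which $(\ell_{ij},\ell_{jk})$ equals $(\sigma+L+\eta,\tau+\eta)$ and $(\sigma,\tau+L+3\eta)$, respectively. Then $\ell_{ik}(q)=\ell_{ik}(\tilde q)+\eta$, so $\tilde q_i-\tilde q_k\le q_i-q_k$. Splitting both sides at $j$ and applying Eq. (5) gives

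$$\Phi_{ij}(\sigma+L)-\Phi_{ij}(\sigma)\le\Phi_{jk}(\tau+L+3\eta)-\Phi_{jk}(\tau). \tag{6}$$

The same inequality holds with the two functions exchanged.

For $L>0$, let $A(L)$ be the supremum over $\sigma$ of the left side, which is finite. Telescoping and monotonicity give

$$\limsup_{\sigma\to\infty}\frac{\Phi_{ij}(\sigma)}\sigma\le\frac{A(L)}L,\qquad \liminf_{\tau\to\infty}\frac{\Phi_{jk}(\tau)}\tau\ge\frac{A(L)}{L+3\eta}.$$

Letting $L\to\infty$ and exchanging the functions shows that both ratios converge to the same finite limit $b\ge0$.

For any real $L$, average Eq. (6) over a long increasing progression of values $\tau$ with step $|L+3\eta|$. The right side tends to $b(L+3\eta)$. Hence $\Phi_{ij}(\sigma)-b\sigma$ has oscillation at most $3b\eta$, and Eq. (5) gives

$$\operatorname*{osc}_{q\in O}\,[q_i-q_j-b\,\ell_{ij}(q)]\le4b\eta. \tag{7}$$

The slope $b$ is the same for the pairs $(i,j)$ and $(j,k)$. It is also the same for $(i,j)$ and $(j,i)$, by Eq. (7) and the unboundedness of $\ell_{ij}$. So it is common to all pairs. If $b=0$, all states in $O$ differ by constant vectors and have equal prices, contradicting expressiveness. Thus $b>0$.

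By Eq. (7), the log odds are bounded on bounded subsets of $O$. Hence $O$ is closed, and so $O=\mathbb R^n$. Letting $\eta$ decrease to $2\ln(\kappa-1)$ gives $\Lambda_b\le(\kappa-1)^8$. □

### 3.2. Odds Lemma

LEMMA 3.2 (ODDS LEMMA). *In a complete market with $\kappa<\infty$, we have $\kappa\ge2$, and Eq. (4) holds.*

PROOF. Let $q\in O$ and $\nu=p(q)$, and let $y$ be a shadow of $q$ on the edge $[e_j,e_k]$. One of $y_j,y_k$ is positive, say $y_j$. Choose a third outcome $i$, and let $\mu$ be $\nu$ conditioned on the outcome not being $k$. Consider the contracts

$$g(x)=\frac{x_j}{\nu_j},\qquad f(x)=\frac{x_i}{\nu_i}+\beta\frac{x_k}{\nu_k},$$

where $\beta\ge0$ is any number with $\beta y_k/\nu_k\le y_j/\nu_j$. Then $f(\mu)=g(\mu)>0$ and $f(y)\le g(y)$. Eq. (2) gives $1+\beta\le\kappa$.

It follows that $y_k>0$ and $y_j/y_k\le(\kappa-1)\nu_j/\nu_k$. We may now exchange $j$ and $k$. The two inequalities give $\kappa\ge2$ and

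$$|\ln(y_j/y_k)-\ell_{jk}(q)|\le\ln(\kappa-1).$$

Under the hypothesis of Eq. (4), any shadows $y,\tilde y$ of $q,\tilde q$ therefore differ by a positive multiple of $e_j-e_k$. Lemma 2.4(b) completes the proof. □

## 4. INCOMPLETE MARKETS

One might hope to repair Example 2.3 by a cost function that couples the two questions. We show that this is impossible, on the square or on any other polytope that is not a simplex.

### 4.1. Main result

For a vertex $v$ and $\nu\in\operatorname{ri}\mathcal M$, let

$$m_v(\nu)=\min\{f(\nu)/f(v):f\text{ a contract with }f(v)>0\}.$$

This is the largest probability that a distribution on $\mathcal M$ with mean $\nu$ can give to $v$. Every contract is a nonnegative combination of *facet contracts*, each of which vanishes exactly on one facet. So the minimum is attained at a facet contract, and $m_v$ is continuous with values in $(0,1)$.

THEOREM 4.1. *If $\mathcal M$ is not a simplex, then every market maker satisfying Assumption 1 has $\kappa=\infty$.*

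PROOF. Assume $\kappa<\infty$. We show that all two-dimensional faces of $\mathcal M$ are triangles and that every vertex lies on exactly $d$ edges.

For an ordered edge $(v,w)$, put $\rho_{vw}(q)=m_w(p(q))/m_v(p(q))$. The Edge Lemma, proved in Section 4.2, provides a constant $L$ such that, for states with prices in $\operatorname{ri}\mathcal M$,

$$L^2\rho_{vw}(\tilde q)<\rho_{vw}(q)<1/L\quad\Longrightarrow\quad(q-\tilde q)\cdot(w-v)>0. \tag{8}$$

Fix an edge $[v,a]$, and let $z$ be the average of all vertices. For $\epsilon\in(0,1)$ and integers $1\le i<j$, choose a state $q[i,j]$ with price

$$\frac{v+\epsilon^ia+\epsilon^jz}{1+\epsilon^i+\epsilon^j}.$$

At this price $m_v=\Theta(1)$, $m_a=\Theta(\epsilon^i)$, and $m_u=\Theta(\epsilon^j)$ for every other vertex $u$. The constants depend only on $\mathcal M$. The lower bounds come from the displayed convex combination. The upper bounds come from the contract $1$, a contract vanishing exactly at $v$, and a contract vanishing exactly on $[v,a]$.

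The ratios on the edges at $v$ and $a$ are therefore as follows, where $u\notin\{v,a\}$.

| Ordered edge | Edge vector | Ratio $\rho$ |
|---|---|---|
| $(v,a)$ | $a-v$ | $\Theta(\epsilon^{i})$ |
| $(v,u)$ | $u-v$ | $\Theta(\epsilon^{j})$ |
| $(a,u)$ | $u-a$ | $\Theta(\epsilon^{j-i})$ |

Fix $\epsilon$ small enough. Then Eq. (8) gives the following rule for all the states $q[i,j]$: *the inner product with an edge vector in the table strictly decreases when the corresponding exponent increases.*

*Step 1: two-dimensional faces.* Let $h=q[1,3]-q[3,4]$. By the rule, $h$ strictly increases along every edge leaving $v$ and strictly decreases along every edge leaving $a$. Thus $v$ is its unique minimizer on $\mathcal M$, and $a$ is its unique maximizer.

Any two-dimensional face containing $[v,a]$ therefore has parallel supporting lines that touch it only at $v$ and only at $a$. Its angles at these vertices sum to less than $\pi$. This holds for every edge. In a polygon with $k\ge4$ sides, however, the average of these sums is $2\pi(k-2)/k\ge\pi$. So every two-dimensional face is a triangle.

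*Step 2: vertex degrees.* For $k\ge1$, let $q_k=q[4k,4k+2]$ if $k$ is even, and $q_k=q[4k,4k+5]$ if $k$ is odd. Both indices strictly increase with $k$. So $q_k\cdot(u-v)$ is decreasing for every neighbor $u$ of $v$, including $a$.

Now let $u\ne v$ be a neighbor of $a$; one exists because $d\ge2$. The relevant exponent alternates between 2 and 5. Comparison with $q[1,2]$ and $q[1,7]$ shows that $q_k\cdot(u-a)$ is bounded. Comparison with $q[1,4]$ and $q[1,5]$ shows that it does not converge.

Suppose the edges at $a$ other than $[a,v]$ span the direction space of $\mathcal M$. Then the decreasing sequences at $v$ are bounded, and so they converge. The edges at $v$ also span the direction space, so the sequences at $a$ converge. This is a contradiction.

The edge $[v,a]$ was arbitrary. Hence the edges at any vertex form a minimal spanning set, and there are exactly $d$ of them.

*Step 3.* The polytope is thus simple, so any two edges at a vertex lie in a common two-dimensional face. By Step 1, the neighbors of a vertex are pairwise adjacent. The graph of $\mathcal M$ is connected and $d$-regular, so it is the complete graph on $d+1$ vertices. Hence $\mathcal M$ is a simplex. □

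### 4.2. Edge Lemma

Scale each facet contract to have maximum 1 on $\mathcal M$. Let $c$ be the smallest positive value that any of them takes at a vertex.

LEMMA 4.2 (EDGE LEMMA). *If $\kappa<\infty$, then Eq. (8) holds with $L=2\kappa/c$.*

PROOF. Let $\nu=p(q)\in\operatorname{ri}\mathcal M$ and suppose $\rho=m_w/m_v<1/L$. Let $y=(1-\theta)v+\theta w$ be a shadow of $q$ on $[v,w]$. We claim that

$$\rho/L\le\theta\le L\rho. \tag{9}$$

For $u\in\{v,w\}$, let $f_u$ be a facet contract attaining $m_u$, and put $\mu_u=(\nu-m_uu)/(1-m_u)$. Then $\mu_u\in\mathcal M$, $f_u(\mu_u)=0$ and $f_u(\nu)=m_uf_u(u)$. Lemma 2.4(c) applies with either of these beliefs.

We have $f_w(v)=0$, since otherwise $m_v\le f_w(\nu)/f_w(v)\le m_w/c$, contradicting $\rho<c$. So $f_w(y)=\theta f_w(w)$ and $f_w(\mu_v)>0$.

If $\theta>0$, Eq. (2) with $f=f_v$, $g=f_w$ and belief $\mu_v$ gives

$$\frac{c\,m_v}{m_wf_w(w)}\le\frac{\kappa}{\theta f_w(w)}.$$

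Thus in all cases $\theta\le\kappa\rho/c<\frac12$. This proves the upper bound in Eq. (9) and shows that $f_v(y)\ge c/2$.

Also $f_v(\mu_w)>0$, because $f_v(\nu)\ge cm_v>m_w$. Eq. (2) with $f=f_w$, $g=f_v$ and belief $\mu_w$ gives

$$\frac{m_wf_w(w)}{m_v}\le\kappa\,\frac{\theta f_w(w)}{c/2},$$

which is the lower bound.

Under the hypothesis of Eq. (8), every shadow of $q$ is therefore strictly closer to $w$ than every shadow of $\tilde q$. Lemma 2.4(b) gives $(q-\tilde q)\cdot(w-v)\ge0$. The hypothesis persists when $q$ is moved slightly in the direction $v-w$, so the inequality is strict. □

## 5. SEQUENCES OF AGENTS

We return to complete markets with $n\ge3$ outcomes. Define $\kappa_T$ as in Definition 2.1, but for at most $T$ agents who trade in turn. Their beliefs and budgets may differ. The comparison $f\le g$ must hold at the opening price and at every belief.

THEOREM 5.1. *In a complete market, $\kappa_T\ge\min\{T+1,n-1\}$ for every $T\ge1$. Equality holds for LMSR.*

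THEOREM 5.2. *Suppose the market is complete and prices are always positive. Let $1\le k<n$ and $\epsilon>0$. There are an event $A$, an opening state and $n-k$ agents such that $A$ opens at a price below $\epsilon$, every agent gives $A$ probability below $\frac1{k+1}+\epsilon$, and $A$ closes at price $1-k/n$.*

Both proofs use the following construction, for a market maker with positive prices. Fix a set $D$ of more than $T$ outcomes, a state $q_T$ with uniform prices, and $\tau>0$. For $t=T,\dots,1$, let $i_t$ be the cheapest outcome at $q_t$ among the members of $D$ not yet chosen, and put $q_{t-1}=q_t-\tau e_{i_t}$. Let $A=\{i_1,\dots,i_T\}$ and $S=D\setminus A$, so that $q_0=q_T-\tau\mathbf 1_A$.

For any $S'\subseteq S$, let $\mu_t$ be uniform on $S'\cup\{i_t\}$. By the choice of $i_t$, there is $s\in(0,1]$ with $p(q_t)\ge s\mu_t$ and equality in coordinate $i_t$. Move $\mu_t$ slightly towards $p(q_t)$, so that it lies in $\operatorname{ri}\mathcal M$. By the KKT lemma, the trade from $q_{t-1}$ to $q_t$ is optimal for this belief and some budget.

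PROOF OF THEOREM 5.2. Let $D$ consist of all outcomes, and take $T=n-k$ and $S'=S$. The beliefs and the closing price are as required. There are finitely many possible sets $A$, so Lemma 2.4(a) shows that the opening price of $A$ tends to zero as $\tau\to\infty$. □

PROOF OF THEOREM 5.1. For the lower bound we may assume $T\le n-2$ and $\kappa<\infty$. By Theorem 3.1, prices are positive and some $\Lambda_b$ is finite.

Take $|D|=T+2$. Write $S=\{j,k\}$ with $p_j(q_0)\ge p_k(q_0)$, and take $S'=\{j\}$. Since $\Lambda_b<\infty$, the ratios $p_i(q_0)/p_j(q_0)$ for $i\in A$ tend to zero as $\tau\to\infty$. So the contracts $f=\sum_{i\in D\setminus\{j\}}x_i$ and $g=(1+\epsilon)x_j$ are admissible when $\tau$ is large and the beliefs are moved little enough. Their closing ratio is $(T+1)/(1+\epsilon)$.

For LMSR, iterate Eq. (3). The closing price $\nu$ is the coordinatewise maximum of at most $T+1$ vectors $z$, each a positive multiple of the opening price or of a belief. Each satisfies $f(z)\le g(z)\le g(\nu)$. Summing gives $f(\nu)\le(T+1)g(\nu)$.

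To obtain the factor $n-1$, subtract the coefficientwise minimum of $f$ and $g$ from both. It suffices to prove the bound for the remainders. If $g$ becomes zero, then so does $f$, since beliefs are positive. Otherwise $f$ has at most $n-1$ nonzero coefficients, and at most $n-1$ of the vectors $z$ are needed in the sum. □

The upper bounds for LMSR extend to the set theoretic beliefs of [Devanur et al. n.d.]. Suppose a budget constrained agent maximizes his worst case utility over a compact convex set $\mathbb B\subseteq\operatorname{ri}\mathcal M$. Modulo constant vectors, his feasible states form a compact convex set. By the minimax theorem, his trade is optimal for some $\mu\in\mathbb B$. The bounds thus apply whenever $f\le g$ at the opening price and throughout each belief set.

## 6. ADDITIVE OVERSHOOT

A large ratio may involve very cheap contracts, as in Example 2.3. We therefore also consider the *overshoot*

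$$\Delta(C)=\sup\big[f(p(q))-\max\{f(p(q_0)),f(\mu)\}\big].$$

The supremum is over optimal trades of one agent and contracts with $0\le f\le1$.

THEOREM 6.1. *Consider a complete market with $n\ge3$ outcomes.*

(a) *LMSR has $\Delta=3-2\sqrt2$.*

(b) *Every market maker satisfying Assumption 1 has $\Delta\ge\max\left\{\frac16,\ 3-2\sqrt2-\frac1{2(n-1)^2}\right\}$.*

(c) *For $n=3$, the cost $C(q)=\max_{x\in\mathcal M}\left[q\cdot x-\sum_i(x_i+\frac12)\ln(x_i+\frac12)\right]$ has $\Delta=\frac16$.*

PROOF. Let $\psi(h)=h(1-h)/(1+h)$. On $[0,1]$ it has maximum $3-2\sqrt2$ at $h=\sqrt2-1$, and $|\psi''|\le4$. Also $\psi\ge\frac16$ on $[\frac13,\frac12]$.

(a) For nonconstant $f$, let $h=\max\{f(p(q_0)),f(\mu)\}\in(0,1)$. Apply $\kappa=2$ to the contracts $(1-h)f$ and $h(1-f)$. This gives $f(p(q))\le2h/(1+h)=h+\psi(h)$.

For tightness, group the outcomes into three nonempty blocks with final prices $(h,1-h,h)/(1+h)$. Undoing a large purchase of the first block gives the shadow $(0,1-h,h)$. Conditioning the final prices on the first two blocks gives the belief $(h,1-h,0)$. By Lemma 2.4(c), the union of the first and third blocks shows that $\Delta\ge\psi(h)$.

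(b) Let $h=k/(n-1)$ with $1\le k\le n-2$. Let $\nu_n=h/(1+h)$, with the other coordinates of $\nu$ equal. Take a state with price $\nu$ and a shadow $y$ on the facet $x_n=0$. Let $Z$ consist of the $k$ outcomes other than $n$ that are cheapest at $y$. Let $\mu$ be $\nu$ conditioned on the complement of $Z$.

The event $Z\cup\{n\}$ has probability at most $h$ under $y$, exactly $h$ under $\mu$, and $2h/(1+h)$ under $\nu$. Lemma 2.4(c) gives $\Delta\ge\psi(h)$. The choice $k=\lfloor(n-1)/2\rfloor$ gives the first bound. Choosing $h$ nearest to $\sqrt2-1$ gives the second.

(c) By (b), only the upper bound is needed. Let an optimal trade $\delta$, normalized by $\min_i\delta_i=0$, end at $\nu=(t,u,v)$. The optimality conditions defining $C$ show that the opening price satisfies

$$\nu^0_i+\tfrac12=\max\{\tfrac12,\ \theta e^{-\delta_i}(\nu_i+\tfrac12)\}$$

for some $\theta$. Summing over $i$ shows that $\theta\ge1$.

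Let $y^i$ be the opening price when only $\delta_i$ is positive and it is large. Let $\mu^i$ be $\nu$ conditioned on the outcome not being $i$. For $\delta\ne0$, the displayed formula and the KKT lemma leave two cases, up to symmetry:

— Only $\delta_1>0$. Then $\nu^0\in[\nu,y^1]$ and $\mu\in\operatorname{conv}\{\nu,\mu^2,\mu^3,e_1\}$.

— Both $\delta_1,\delta_2>0$. Then $\nu^0\in\operatorname{conv}\{\nu,y^1,y^2,e_3\}$ and $\mu\in[\nu,\mu^3]$.

For fixed $f$, the overshoot is largest when $\nu^0$ and $\mu$ are vertices of these regions. It is at most the total variation distance from $\nu$ to any point of $[\nu^0,\mu]$. Pairs containing $\nu$, and the pair $(e_3,\mu^3)$, have $\nu$ on their segment. By symmetry it remains to treat $(y^1,e_1)$ and $(y^1,\mu^3)$.

Write $y^1=(0,a,r)$ with $a+r=1$. Here $\theta=2/(2-t)$, so $a,r>0$ and

$$u=a-\tfrac t4(1+2a),\qquad v=r-\tfrac t4(1+2r).$$

For the first pair, the distance from $\nu$ to $te_1+(1-t)y^1$ is $t|2a-1|/4$. Since $t\le4\min\{a,r\}$, this is at most $\frac18$.

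For the second pair, consider the points of the segment with weights $v$ and $v/r$ on $y^1$. Their distances from $\nu$ are

$$av\qquad\text{and}\qquad\frac{avt}{r(1-v)}=\frac{4av(r-v)}{r(1+2r)(1-v)}.$$

The first is at most $\frac16$ if $v\le v_0:=1/(6a)$. The second is at most $\frac16$ exactly when

$$Q(v):=r(1+2r)(1-v)-24av(r-v)\ge0.$$

The quadratic $Q$ is convex, and

$$6a\,Q(v_0)=(1-2r)^2(4-3r)\ge0,\qquad Q'(v_0)=8-25r+22r^2>0.$$

So $Q(v)\ge0$ for all $v\ge v_0$. □

In an incomplete market the unavoidable overshoot can be larger.

*Example 6.2.* Let the payoff vectors be $\pm e_1,\dots,\pm e_m$. Take a state with price $0$ and a shadow $y$ on $\operatorname{conv}\{e_1,\dots,e_m\}$. Choose $i$ with $y_i\le1/m$. The contract $\frac12(1+x_i-\sum_{j\ne i}x_j)$ is worth $y_i$ at $y$, zero at the belief $-e_i$, and $\frac12$ at the final price. By Lemma 2.4(c), every market maker satisfying Assumption 1 has $\Delta\ge\frac12-\frac1m$.

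## 7. CONCLUSIONS

We gave a sharp quantitative form of the impossibility theorem of [Fortnow and Sami 2012], for expressive, arbitrage-free market makers in finite markets of dimension at least two. One budget constrained agent can reverse an agreed comparison by a factor arbitrarily close to two. LMSR on a complete market is the only design that allows nothing worse, and in an incomplete market no design bounds the factor at all.

For additive overshoot in complete markets, we found the exact optimum for three outcomes and its limit for many. We have not determined the exact optimum for a fixed $n\ge4$. We also do not know whether some incomplete market forces a single agent's overshoot above $1/2$ for every market maker.

## REFERENCES

ABERNETHY, J., CHEN, Y., AND VAUGHAN, J. W. 2011. An optimization-based framework for automated market-making. In *ACM Conference on Electronic Commerce*. 297–306.

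DEVANUR, N. R., DUDÍK, M., HUANG, Z., AND PENNOCK, D. M. n.d. Prediction markets with budget constraints and set theoretic beliefs. Manuscript.

DEVANUR, N. R., DUDÍK, M., HUANG, Z., AND PENNOCK, D. M. 2015. Budget constraints in prediction markets. In *UAI*. arXiv:1510.02045.

EISENBERG, E. AND GALE, D. 1959. Consensus of subjective probabilities: The pari-mutuel method. *Annals of Mathematical Statistics 30*, 165–168.

FORTNOW, L. AND SAMI, R. 2012. Multi-outcome and multidimensional market scoring rules. arXiv:1202.1712.

HANSON, R. 2007. Logarithmic market scoring rules for modular combinatorial information aggregation. *Journal of Prediction Markets 1*, 1, 3–15.

HYERS, D. H. 1941. On the stability of the linear functional equation. *Proceedings of the National Academy of Sciences 27*, 222–224.

KELLY, J. L. 1956. A new interpretation of information rate. *Bell System Technical Journal 35*, 917–926.

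MANSKI, C. F. 2006. Interpreting the predictions of prediction markets. *Economics Letters 91*, 3, 425–429.
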